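# A Signal-to-Noise Threshold for Ridge-Regularized Data-Fused MPC of Unstable Plants

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks how noisy the offline record of Data-Fused Model Predictive Control (DFMPC) may be when the known subsystem is unstable. We consider a stable unknown actuator $G$, recorded with white input and white output noise, and scalar ridge and slack weights. Suppose that a mode outside the unit circle can be reached only through the actuator. Then, for a fixed design with block-diagonal input weights, there is a signal-to-noise ratio below which no ridge and slack weights stabilize the loop, for all sufficiently long records.

We quantify this threshold in the long-record limit, with the artificial equilibrium pinned to the reference and a single-input single-output actuator as the only input. It remains positive when the horizon and all weights are tuned. If no plant pole or actuator zero lies on the unit circle, it is of order $\|G(A_+)^{-1}\|^2$, where $A_+$ is the unstable part of the plant. For a first-order plant with pole $a$, dead time $d$ and diagonal weights, it equals $(a^{2d+2}-1)/(|a|+1)$. For controllable cascades, an instrumental-variable weighting removes it.

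**Index Terms**—Data-driven control, model predictive control, fundamental limitations.

## I. Introduction

Predictive controllers based on Willems' lemma [2] replace a model by a Hankel matrix of recorded signals [3]. Slack variables and a ridge penalty make them stabilizing when the noise is small enough [4]. Hybrid schemes retain a model for the part of the plant that is well understood [5]. The DFMPC of Gorbani et al. [1] does so for a known body driven by an unknown actuator, and tracks references through artificial equilibria [6]. Its guarantees assume that the body is controllable from an input of its own.

This architecture raises a particular question. A stable actuator can be tested on a bench for as long as desired, and an instability of the body enters only through an exact model. One would expect a long record to compensate for a noisy sensor. Does it, when the actuator is needed for stabilization?

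Regularized predictors are known to be optimistic [7], [9], [10]. Mattsson et al. [8] show that the ridge penalty ties the price of prediction errors to an extra price on inputs, which is the starting point of our analysis. These works characterize predictions and costs, and do not give a stability limit valid for all tunings. Zeng et al. [11] prove that noise drives the gain of certain data-driven LQR programs to zero at fixed regularization. Lower bounds for arbitrary designs concern finite-sample risk [12] or adversarial noise [13]. None of them rules out stabilization from a long record with random noise.

In this paper, we show that the answer is negative for the ridge penalty. The optimizer can combine columns of the record into an actuator output that needs no input, and the known model treats this fictitious output as a real force. Raising the penalty makes the real input more expensive in at least the same proportion. We prove that a threshold exists for multivariable cascades (Theorem 1), bound it from both sides for scalar actuators (Theorem 2), and compute it in two cases (Theorems 3 and 4). The same experiment suffices at every noise level once the regularizer is changed (Proposition 2).

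## II. Background and Setting

### A. Preliminaries and notation

Norms are Euclidean or spectral, and $\|v\|_W^2=v^\top Wv$. The Hankel matrix of depth $D$ of a sequence $\mathbf v$ is $H_D(\mathbf v)$. A matrix is *Schur* if its eigenvalues lie in the open unit disk. For a stable transfer function, $\|G\|_\infty$ and $\|G\|_2$ are the usual norms. In the scalar case we put $G_{\min}=\min_{|z|=1}|G(z)|$. The letter $K$ denotes a constant that may change from line to line.

### B. Modeling and Problem Statement

The known subsystem $\Sigma_1$, of order $n$, is
$$x(k+1)=Ax(k)+Bu_1(k)+Ey(k),\qquad y_1(k)=Cx(k).\tag{1}$$
Here $y$ is the output of the unknown actuator $\Sigma_2$, which has input $u$, state $x_2$ and transfer function $G$.

**Assumption 1.**

1. $(A,[B\ E])$ is controllable, $(C,A)$ is observable, and $C$ has full row rank.
2. $\Sigma_2$ has a minimal realization $(A_2,B_2,C_2)$ of order $\ell\ge1$ without feedthrough, whose poles lie in $|z|\le\rho<1$. We choose coordinates with $A_2A_2^\top+B_2B_2^\top=I$.
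3. The record has length $N$, input $\mathbf u^d$ and output $\mathbf y^d=G\mathbf u^d+\boldsymbol\delta$. The sequences $\mathbf u^d$ and $\boldsymbol\delta$ are independent, bounded, zero-mean and i.i.d., with covariances $\sigma_u^2I$ and $\sigma_\delta^2I$.
4. Online measurements of $x$ and $y$ are exact.

We call $s=\sigma_u^2/\sigma_\delta^2\in(0,\infty)$ the *signal-to-noise ratio*.

**Remark 1.** We study unstable modes that $u_1$ cannot reach. This case is complementary to the hypothesis of [1], so our results do not contradict its guarantees.

**Problem 1.** Determine the values of $s$ for which DFMPC can be tuned to stabilize the cascade.

## III. Main Results

### A. The DFMPC Scheme and Its Data Cost

The reference is the origin. At time $k$ the controller knows $\xi=(x(k),w_p)$, where $w_p$ holds the last $\ell$ samples of $(u,y)$. Fix a horizon $L\ge n$, and put
$$U=H_{L+2\ell}(\mathbf u^d),\qquad Y=H_{L+2\ell}(\mathbf y^d),\qquad H=\begin{bmatrix}U\\Y\end{bmatrix}.$$
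The planned sequences $\mathbf u,\mathbf y$ live on the window $-\ell\le i<L+\ell$. With $\bar u=(u_1,u)$ and $\bar y=(Cx,y)$, the controller minimizes
$$
\begin{aligned}
J={}&\sum_{i=0}^{L-1}\Big(\|\bar y(i)-\bar y^{\rm eq}\|_Q^2+\|\bar u(i)-\bar u^{\rm eq}\|_R^2\Big)\\
&+\|\bar y^{\rm eq}\|_T^2+\|\bar u^{\rm eq}\|_S^2+\lambda\|g\|^2+\gamma\|\boldsymbol\sigma\|^2
\end{aligned}\tag{2}
$$
subject to (1), started from the measured state, and to
$$
\begin{gathered}
Ug=\mathbf u,\qquad Yg=\mathbf y+\boldsymbol\sigma,\qquad(\mathbf u,\mathbf y)_{[-\ell,-1]}=w_p,\\
x(L)=x^{\rm eq}=Ax^{\rm eq}+Bu_1^{\rm eq}+Ey^{\rm eq},\\
(u(i),y(i))=(u^{\rm eq},y^{\rm eq})\quad\text{for }i\ge L.
\end{gathered}
$$
It applies $\bar u(0)$ and solves the problem again at the next step. All weights are positive definite. This is the scheme of [1] with $\Lambda=\lambda I$ and $\Gamma=\gamma I$.

We call the scheme *pinned* if the artificial equilibrium is fixed at zero, and *free* otherwise. By observability, the pinned feedback is the limit of the free one for $S,T=tI$ as $t\to\infty$.

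Inequality constraints that contain the origin in their interior are inactive near it, so we omit them. The feedback is then linear in $\xi$. We call it *stabilizing* if the closed-loop matrix on $(x,x_2,w_p)$ is Schur, and *unstable* if that matrix has an eigenvalue of modulus greater than one.

The decomposition in the next lemma is a variant of those in [7], [8].

**Lemma 1 (Data cost).** *Let $H$ have full row rank and put $\Pi=I-U^\dagger U$. Minimizing the last two terms of (2) over $g,\boldsymbol\sigma$ gives*
$$\mathcal D(\mathbf u,\mathbf y)=\lambda\|U^\dagger\mathbf u\|^2+\|\mathbf y-\Theta\mathbf u\|_W^2,\tag{3}$$
*where $\Theta=YU^\dagger$ and $W=(Y\Pi Y^\top/\lambda+I/\gamma)^{-1}$. With $\omega=\|W\|$ and $\hat s=\|U\|^2/\lambda_{\min}(Y\Pi Y^\top)$,*
$$\mathcal D(0,\mathbf y)\le\omega\|\mathbf y\|^2,\qquad\lambda\|U^\dagger\mathbf u\|^2\ge\frac{\omega}{\hat s}\|\mathbf u\|^2.\tag{4}$$
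*Let $\mathcal T$ and $\mathcal O$ be the Toeplitz and observability matrices of $\Sigma_2$ on the window. Almost surely, as $N\to\infty$,*
$$\frac{UU^\top}N\to\sigma_u^2I,\qquad\Theta\to\mathcal T,\qquad\frac{Y\Pi Y^\top}N\to\sigma_\delta^2(I+s\,\mathcal O\mathcal O^\top),\qquad\hat s\to s.\tag{5}$$

*Proof.* Write $g=U^\dagger\mathbf u+g'$ with $Ug'=0$. The two parts are orthogonal, and the remaining constraint is $Y\Pi g'-\boldsymbol\sigma=\mathbf y-\Theta\mathbf u$. Solving this minimum-norm problem gives (3). The bounds (4) follow from $\omega\le\lambda/\lambda_{\min}(Y\Pi Y^\top)$ and $\|U^\dagger\mathbf u\|\ge\|\mathbf u\|/\|U\|$.

Each column of $Y$ has the form $\mathcal T\mathbf u+\mathcal Ox_2+\boldsymbol\delta$. In the stationary regime its three terms are uncorrelated and $x_2$ has covariance $\sigma_u^2I$. The ergodic theorem gives the first three limits. The last one follows because $\mathcal O\mathcal O^\top$ is singular. ∎

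By (4), a fictitious unit output costs at most $\hat s$ times as much as a real unit input. No choice of $\lambda,\gamma$ changes this bound.

For $\lambda=\bar\lambda N$, the data cost converges almost surely to
$$\mathcal D_\infty=\min_\eta\Big\{\mu\big(\|\mathbf u\|^2+\|\eta\|^2\big)+\omega\|\mathbf y-\mathcal T\mathbf u-\mathcal O\eta\|^2\Big\},\tag{6}$$
where $\mu=\bar\lambda/\sigma_u^2$ and $\omega=(\sigma_\delta^2/\bar\lambda+1/\gamma)^{-1}$. The feedback gains converge with it. The attainable pairs are exactly those with
$$0<\omega<s\mu.\tag{7}$$
In particular, (4) holds for this *long-record controller*, with $s$ in place of $\hat s$ and $\mu\|\mathbf u\|^2$ as the input term.

**Definition 1.** The *threshold* $s^\star$ is the infimum of the ratios $s$ for which some horizon and weights make the pinned long-record controller stabilizing.

By (7), a stabilizing tuning exists if and only if $s>s^\star$.

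### B. Existence of a Threshold

The first result allows several actuator inputs and outputs, the additional input $u_1$, and regularization weights chosen after seeing the record.

**Theorem 1 (Existence).** *Let Assumption 1 hold, and suppose that $\nu^*A=a\nu^*$ and $\nu^*B=0$ for some $\nu\ne0$ and $|a|>1$. Fix $L,Q,T$, and fix $R,S$ block diagonal with respect to $(u_1,u)$. There is $s_0>0$ with the following property. If $s<s_0$, then almost surely there is $N_0$ such that the scheme, free or pinned, is unstable for all $N\ge N_0$ and all $\lambda,\gamma>0$.*

*Proof.* Constants depend only on the plant and the fixed design. Let $s\le1$. By (5), for large $N$ and all $\lambda,\gamma$,
$$\hat s\le2s,\qquad\|U\|\|U^\dagger\|\le2,\qquad\|\Theta\|\le K,\qquad W\succeq(\omega/K)I.$$

Write $J=J_1+J_2(\mathbf u)+\|\mathbf y-\Theta\mathbf u\|_W^2$. Here $J_2$ consists of $\lambda\|U^\dagger\mathbf u\|^2$ and the $R$ and $S$ terms in $u$, while $J_1$ does not involve $\mathbf u$.

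Let $\mathbf u^0$ minimize $J_2$ over admissible input windows. It is a linear function of the past inputs alone. Comparison with zero future inputs gives $\|\mathbf u^0\|\le2\|\xi\|$. With $\Delta=\mathbf u-\mathbf u^0$, orthogonality gives $J_2(\mathbf u)=J_2(\mathbf u^0)+J_2(\Delta)$. The controller therefore minimizes
$$J'=J_1+J_2(\Delta)+\|\mathbf y-\Theta\mathbf u^0-\Theta\Delta\|_W^2,\qquad J_2(\Delta)\ge\omega\|\Delta\|^2/\hat s.$$

Take $\Delta=0$ and steer (1) to zero in $n$ steps using $u_1$ and $y$. This candidate shows that $J'\le K(1+\omega)\|\xi\|^2$ at the optimum. If $\omega\le1$, the term $J_1$ gives $\|\mathbf y\|\le K\|\xi\|$. If $\omega>1$, the other two terms bound $\Delta$ and $\mathbf y-\Theta\mathbf u$ by $K\|\xi\|$, and the same estimate follows.

Replacing the optimal $\Delta$ by zero, with all other variables unchanged, cannot reduce $J'$. Hence
$$\|\Delta\|^2\le\hat s\,\|\mathbf y-\Theta\mathbf u^0\|^2\le Ks\|\xi\|^2.$$
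Given $x$ and $\mathbf y$, the optimal $u_1$ minimizes $J_1$ alone. It is a fixed linear function of them, so $\|u_1(0)\|\le K\|\xi\|$.

Let $\mathcal A$ be the closed-loop matrix, and obtain $\mathcal A_0$ from it by applying $u^0(0)$ in place of $u(0)$. We have shown that $\|\mathcal A\|\le K$ and $\|\mathcal A-\mathcal A_0\|\le K\sqrt s$. Under $\mathcal A_0$, the past inputs, $x_2$ and $\nu^*x$ form an autonomous block-triangular system with $a$ on its diagonal. Thus $a$ is an eigenvalue of $\mathcal A_0$, and
$$|\det(aI-\mathcal A)|\le K\sqrt s.$$
If all eigenvalues of $\mathcal A$ were in the closed unit disk, the left side would be at least $(|a|-1)^{\dim\mathcal A}$. This is impossible for small $s$. ∎

### C. Size of the Threshold

We now let the horizon and the cost weights vary as well.

**Assumption 2.** The input $u_1$ is absent, and $u,y$ are scalar. The block $A_+$ of $A$ associated with eigenvalues of modulus greater than one is nonempty, and $G_+:=G(A_+)$ is invertible.

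If $G_+$ is singular, the actuator cancels an unstable mode and no controller stabilizes. We write the feedback as $u(k)=Fx(k)+F_pw_p(k)$, and compare the gain $F$ that is needed with the gain that is available.

**Lemma 2 (Needed gain).** *Under Assumptions 1 and 2, every such feedback that is not unstable satisfies $\|G_+^{-1}\|\le K\|F\|$, where $K$ depends only on $\Sigma_1$ and $\ell$.*

*Proof.* Let $\chi_1,\chi_2$ be the characteristic polynomials of $A,A_2$, and let $\mathcal L(z)$ be the loop transfer function at $u$. The closed-loop characteristic polynomial is
$$p=z^{2\ell}\chi_1\chi_2(1-\mathcal L)=\chi_1p_0-z^{2\ell}\chi_2Gf,\tag{8}$$
where $p_0$ is a polynomial and $f(z)=F\operatorname{adj}(zI-A)E$. Since $\chi_1(A_+)=0$,
$$G_+^{-1}=-p(A_+)^{-1}A_+^{2\ell}\chi_2(A_+)f(A_+).$$
The polynomial $p$ is monic of degree $n+3\ell$, with roots in the closed unit disk. Therefore
$$\|p(A_+)^{-1}\|\le\max_{|z|\le1}\|(A_+-zI)^{-1}\|^{n+3\ell}.$$
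The bounds $\|\chi_2(A_+)\|\le(1+\|A_+\|)^\ell$ and $\|f(A_+)\|\le K\|F\|$ complete the proof. ∎

**Proposition 1 (Available gain).** *Let Assumptions 1 and 2 hold.*

*(a) For any record with $H$ of full row rank, the free scheme satisfies $\|F\|^2\le K\kappa\hat s$. Here $K$ depends only on $\Sigma_1$, and*
$$\kappa=\frac{\|Q\|}{\min\{\lambda_{\min}(Q),\ \lambda_{\min}(T)/(L+\ell)\}}.$$

*(b) For every horizon and all weights, the pinned long-record controller satisfies $\|F\|^2\le Ks$. Here $K$ depends only on $\Sigma_1,\ell,\rho$ and a positive lower bound on $\beta=(G_{\min}^2+1/s)/\|G\|_\infty^2$.*

*Proof.* Set $w_p=0$, so that $u(0)=Fx$. Consider the plan with $\mathbf u=0$ whose output steers (1) to zero in $n$ steps. By (4), it shows that the optimal cost satisfies $J\le K(\|Q\|+\omega)\|x\|^2$. If $\omega\ge\|Q\|$, both claims follow from the second inequality in (4). We may therefore assume that
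$$J\le K\|Q\|\|x\|^2.\tag{9}$$

*(a)* The $Q$ and $T$ terms give $\|\mathbf y\|^2\le2\kappa J/\|Q\|\le K\kappa\|x\|^2$. Replacing $\mathbf u$ by zero cannot reduce the cost. By (4), $\|\mathbf u\|^2\le\hat s\|\mathbf y\|^2$.

*(b)* We show that the planned output grows slowly, and that $u(0)$ depends on it through exponentially decaying coefficients.

*Step 1: for each $r\in(0,1)$, $\sum_{i\ge0}r^{2i}y(i)^2\le K_r\|x\|^2$.*

Let $\nu$ be a unit eigenvector of $Q$ for its largest eigenvalue. By (9), the sequence $\nu^\top\bar y(i)$ has energy at most $K\|x\|^2$. Subtract the $n$-step plan above. The difference is a finitely supported trajectory of (1) starting from zero, and it satisfies the same energy bound.

Let $\tilde y(\zeta)$ be the generating polynomial of its $y$-component. The generating polynomial of its component $\nu^\top\bar y$ is
$$\nu^\top\begin{bmatrix}\zeta C(I-\zeta A)^{-1}E\\1\end{bmatrix}\tilde y(\zeta)=\frac{c(\zeta)}{\det(I-\zeta A)}\,\tilde y(\zeta),$$
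where $c$ has degree at most $n$ and is linear in $\nu$. Controllability and the rank of $C$ imply $c\not\equiv0$ for $\nu\ne0$. By compactness, $\max_{|\zeta|=1}|c|\ge1/K$. Multiplying by the determinant, we also have $\|c\tilde y\|_{H^2}\le K\|x\|$.

Reflect the zeros of $c$ out of the open disk. This gives a polynomial $c^o$ with the same modulus on the unit circle. Estimating each linear factor,
$$|c^o(\zeta)|\ge\Big(\frac{1-r}2\Big)^n\max_{|\zeta'|=1}|c(\zeta')|\qquad\text{for }|\zeta|=r.$$
The mean square of $c^o\tilde y$ on $|\zeta|=r$ is at most $\|c\tilde y\|_{H^2}^2$. Parseval's identity proves Step 1.

*Step 2: $u(0)=\sum_{i=0}^{L-1}\phi(i)y(i)$, with $|\phi(i)|\le K\sqrt s\,r_0^i$ for some $r_0<1$ that depends only on the stated quantities.*

Rescaling $u$ preserves $\beta$ and $\|F\|^2/s$, so assume $\|G\|_\infty=1$. Given $\mathbf y$, the vector $m=(u(0),\dots,u(L-1),\eta)$ minimizes
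$$m^\top M_0m+\|\mathbf y-\Phi m\|^2,\qquad M_0=\operatorname{diag}\big(\epsilon I,\tfrac\mu\omega I\big),\qquad\epsilon=\frac{R+\mu}\omega>\frac1s.$$
Here $\Phi m$ is the output of $\Sigma_2$ on the window, with initial state $\eta$ and zero inputs outside $[0,L-1]$.

Put $M=M_0+\Phi^\top\Phi$, and let $e_0$ be the first unit vector. Then $u(0)=\phi^\top\mathbf y$ with $\phi=\Phi M^{-1}e_0$. Let $v$ be the input part of $M^{-1}e_0$, so that $(v,\phi)$ is a trajectory of $\Sigma_2$. It satisfies
$$\epsilon\|v\|^2+\|\phi\|^2\le e_0^\top M^{-1}e_0\le1/\epsilon\le s.\tag{10}$$

We use a cut-off ("hole-filling") argument. Put $\mathcal E_k=\sum_{i\ge k}(v(i)^2+\phi(i)^2)$, where sums run over the window. For $0\le k\le L$, let $f_k$ be the output on $[k,\infty)$ obtained by switching $v$ off from time $k$. We have three estimates.

First, $\Sigma_2$ obeys a difference equation of order $\ell$ whose coefficients are bounded in terms of $\ell$, and its poles lie in $|z|\le\rho$. Hence
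$$\|f_k\|^2\le K(\mathcal E_{k-\ell}-\mathcal E_k).\tag{11}$$

Second, $M^{-1}e_0$ minimizes $m^\top Mm-2e_0^\top m$. Switching $v$ off from a time $k\ge1$ leaves the linear term unchanged, so
$$\sum_{i\ge k}\big(\epsilon v(i)^2+\phi(i)^2\big)\le\|f_k\|^2.\tag{12}$$

Third, continue $\phi$ beyond the window with zero input. The last $\ell$ inputs in the window vanish, so the continuation has energy at most $K\sum_{i\ge L}\phi(i)^2$. On $[k,\infty)$, the sequence $\phi-f_k$ is the zero-state response to $v$. Parseval's identity gives
$$G_{\min}^2\sum_{i\ge k}v(i)^2\le K\Big(\|f_k\|^2+\sum_{i\ge k}\phi(i)^2\Big).\tag{13}$$

Since $G_{\min}^2+\epsilon\ge\beta$, (11)–(13) imply $\mathcal E_k\le K(\mathcal E_{k-\ell}-\mathcal E_k)$ for $1\le k\le L$. Equivalently,
$$\mathcal E_k\le\frac K{K+1}\,\mathcal E_{k-\ell}.$$
The past values of $v$ vanish, so (11) gives $\|f_0\|^2\le K\|\phi\|^2$. Then (10) and (13) give $\mathcal E_0\le Ks$. Iterating the contraction proves Step 2.

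Finally, choose $r\in(r_0,1)$ in Step 1 and apply the Cauchy–Schwarz inequality. ∎

**Theorem 2 (Size).** *Let Assumptions 1 and 2 hold.*

*(a) $s^\star\ge c_1/\|G\|_\infty^2$, where $c_1>0$ depends only on $\Sigma_1,\ell,\rho$.*

*(b) If $G_{\min}\ge\beta_0\|G\|_\infty$ with $\beta_0>0$, then $s^\star\ge c_2\|G_+^{-1}\|^2$, where $c_2>0$ depends only on $\Sigma_1,\ell,\rho,\beta_0$.*

*(c) If $A$ has no eigenvalue on the unit circle, then $s^\star\le c_3\|G_+^{-1}\|^2$, where $c_3$ depends only on $\Sigma_1,\ell,\rho$.*

*(d) For any finite record with $H$ of full row rank, the free scheme is unstable whenever $\kappa\hat s<c_4\|G_+^{-1}\|^2$, where $c_4>0$ depends only on $\Sigma_1,\ell$.*

*Proof.* Parts (b) and (d) combine Lemma 2 with Proposition 1. For (a), suppose that $s\|G\|_\infty^2\le1$. Then $\beta\ge1$, so stabilization requires $Ks\ge\|G_+^{-1}\|^2$. By the maximum principle, $\|G_+^{-1}\|\ge1/\|G\|_\infty$.

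For (c), we show that a limit of admissible feedbacks is stabilizing. This suffices, because the set of Schur matrices is open.

*The limiting feedback.* Take $\mu=1/s$, and let $\omega\uparrow1$ and $Q,R\to0$. The cost becomes $w^\top\Xi^{-1}w$. Here $w=(\mathbf u,\mathbf y)$, and $\Xi$ is the covariance of a window of the stationary process $(u,Gu+\delta)$ with $\sigma_u^2=s$ and $\sigma_\delta^2=1$. The constrained minimizer is the linear least-squares estimate of this window given the constrained quantities.

Split $A=\operatorname{diag}(A_+,A_-)$, and split $E$ and $x$ accordingly. The constraints prescribe two groups of quantities:

- $w_p$ and $\sum_{i=0}^{L-1}A_+^{-i-1}E_+y(i)$, the latter with value $-x_+$;
- the last $\ell$ samples, with value zero, and $\sum_{i=0}^{L-1}A_-^{L-1-i}E_-y(i)$, with value $-A_-^Lx_-$.

As $L\to\infty$, the covariance of each group has a positive definite limit, by controllability and the presence of white noise. Correlations decay exponentially, so the second group becomes uncorrelated with the first and with $u(0)$. The feedback therefore converges to the estimate of $u(0)$ given $w_p$ and $Z=-x_+$, where
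$$Z=\sum_{i\ge0}A_+^{-i-1}E_+y(i)=Xx_2(0)+\sum_{i\ge0}A_+^{-i-1}\big(G_+E_+u(i)+E_+\delta(i)\big)$$
and $X=\sum_{i\ge0}A_+^{-i-1}E_+C_2A_2^i$.

Let $\hat Xw_p$ be the least-squares estimate of $Xx_2(0)$, with error covariance $V$. Let $P\succ0$ solve $A_+PA_+^\top=P+E_+E_+^\top$. The innovation $Z-\hat Xw_p$ has covariance $sG_+PG_+^\top+P+V$. Its covariance with $u(0)$ is $sG_+A_+^{-1}E_+$, and $u(0)$ is uncorrelated with $w_p$. The limiting feedback is thus
$$u=-E_+^\top A_+^{-\top}(P+\Delta)^{-1}G_+^{-1}(x_++\hat Xw_p),\qquad\Delta=\tfrac1sG_+^{-1}(P+V)G_+^{-\top}.$$

*The closed loop.* Put $\theta=G_+^{-1}(x_++Xx_2)$ and $e=Xx_2-\hat Xw_p$. Using $A_+X=E_+C_2+XA_2$ and $XB_2=G_+E_+$, we obtain
$$\theta(k+1)=A_+\theta(k)+E_+u(k),\qquad u=-E_+^\top A_+^{-\top}(P+\Delta)^{-1}(\theta-G_+^{-1}e).\tag{14}$$
Moreover, $e=\mathcal H(z)u$ is the output of a Schur system with state $(x_2,w_p)$.

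On noise-free trajectories, $Xx_2(0)$ is a linear function of $w_p$. Its coefficient on the past outputs is obtained by extrapolating a free response with the recursion $\chi_2$, and therefore has norm at most $K$. Using this function as an estimator shows that $\operatorname{tr}V\le K$.

In the stationary process, the least-squares error is $\mathcal Hu$ plus an uncorrelated noise term. Hence $s\|\mathcal H\|_2^2\le K$. The denominator of $\mathcal H$ is $z^\ell\chi_2$ and its numerator has degree less than $2\ell$, so
$$\|\mathcal H\|_\infty\le\sqrt{2\ell}\,\Big(\frac2{1-\rho}\Big)^\ell\|\mathcal H\|_2.$$
With $\varepsilon=\|G_+^{-1}\|^2/s$, we conclude that
$$\|\Delta\|\le K\varepsilon,\qquad\|G_+^{-1}\mathcal H\|_\infty\le K\sqrt\varepsilon.$$

For $\Delta=0$ and $e=0$, the matrix of (14) is $PA_+^{-\top}P^{-1}$, which is Schur and depends only on $\Sigma_1$. By continuity and the small-gain theorem, the interconnection is stable for $\varepsilon\le1/K$. The remaining state $x_-$ has Schur dynamics and does not enter the feedback. ∎

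For diagonalizable $A_+$, parts (b) and (c) say that $s^\star$ is comparable to $\max_a|G(a)|^{-2}$ over the unstable eigenvalues $a$. The relevant quantity is thus the signal-to-noise ratio *at the unstable poles*. The threshold diverges when an actuator zero approaches one of them, even if $\|G\|_\infty$ stays fixed.

**Remark 2.** For a real unstable eigenvalue $a$, the actuator $G(z)-aG(a)/z$ cannot stabilize the plant. Its output differs from that of $G$ by a signal of power $a^2G(a)^2\sigma_u^2$. An adversarial disturbance of power $\sigma_\delta^2$ can therefore hide the mode when $s\le(aG(a))^{-2}$. Under the hypotheses of (b), independent noise defeats the ridge penalty on the same scale.

### D. Removing the Threshold

The formulation in [1] allows a matrix weight $\|g\|_\Lambda^2$. The instrumental-variable idea of [14] can be implemented through this weight. Delete the first $\ell$ columns of $H$, and let $\bar\Pi$ be the orthogonal projector onto the row space of $\bar U=H_{L+3\ell}(\mathbf u^d)$. Set
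$$\Lambda=\bar\lambda\big(N\bar\Pi+N^2(I-\bar\Pi)\big).\tag{15}$$

**Proposition 2 (Instrumental weighting).** *Let Assumption 1 hold, let the cascade be controllable, and fix $L\ge n+\ell$ and $Q,R\succ0$. There are $\bar\lambda,\gamma,S,T$, independent of $\sigma_\delta$, such that the free scheme with (15) is almost surely stabilizing for all sufficiently large $N$.*

*Proof.* The data cost is $w^\top(H\Lambda^{-1}H^\top+\operatorname{diag}(0,I/\gamma))^{-1}w$. Let $\Psi$ map $L+3\ell$ inputs to the last $L+2\ell$ input–output samples of the response of $\Sigma_2$ from rest. By controllability, its range is the set of all trajectories on the window.

Almost surely, $H\bar U^\top/N\to\sigma_u^2\Psi$, $\bar U\bar U^\top/N\to\sigma_u^2I$ and $HH^\top/N^2\to0$. Therefore
$$H\Lambda^{-1}H^\top\to\sigma_u^2\Psi\Psi^\top/\bar\lambda.$$
This limit does not involve $\sigma_\delta$, and it becomes positive definite after adding the slack term. The feedback gains thus converge.

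The closed-loop states whose stored past is consistent with $x_2$ form an invariant subspace, which is reached in $\ell$ steps. It suffices to check stability there. Let $S,T\to\infty$, then $\gamma\to\infty$, then $\bar\lambda\to0$. On this subspace the feedback converges to exact-model MPC with terminal constraint $(x,x_2)(L)=0$.

That problem is feasible by controllability. Shifting the optimal plan shows that the closed-loop stage costs are summable, and observability then gives convergence to zero. The limiting loop is Schur, and so are all nearby loops. ∎

The threshold is therefore caused by the regularizer. The record itself contains enough information.

## IV. Case Study: Two Exact Thresholds

In this section $u_1$ is absent, $u$ and $y$ are scalar, and $C=I$. The infimum in Definition 1 is restricted to $Q=\operatorname{diag}(Q_1,q_2)$, as is usual when the two subsystems are weighted separately.

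### A. An Actuator with Dead Time

**Theorem 3.** *Let $x(k+1)=ax(k)+y(k)$ with $|a|>1$, and let $G=z^{-d}$ with $d\ge1$. Then*
$$s^\star=\frac{a^{2d+2}-1}{|a|+1}.$$
*Above this value, the horizon $L=d+1$ suffices.*

*Proof.* Multiplying the signals by alternating signs changes $a$ to $-a$ and preserves the cost, so assume $a>1$. Put $\Omega=\sum_{j=0}^da^{2j}$, so that the claimed value is $(a-1)\Omega$.

In (6), the variable $\eta$ affects only past outputs. Divide the cost by $\mu$ and put $s'=\omega/\mu<s$. Up to a constant, the cost is
$$\sum_{i=0}^{L-1}\big(qx(i)^2+q_2y(i)^2+(1+r)u(i)^2\big)+s'\sum_{i=0}^{L+d-1}\big(y(i)-u(i-d)\big)^2,$$
with arbitrary rescaled weights $q,q_2,r>0$.

*Sufficiency.* Take $L=d+1$ and let $q,q_2,r\to0$. Put $\hat x=a^dx+\sum_{j=1}^da^{j-1}u(-j)$, which is the true state $d$ steps ahead. The terminal constraint reads
$$a\hat x+u(0)+\sum_{i=0}^da^{d-i}\big(y(i)-u(i-d)\big)=0.$$
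The minimum-norm solution has $u(0)=-as'\hat x/(s'+\Omega)$. In closed loop,
$$\hat x(k+1)=\frac{a\Omega}{s'+\Omega}\,\hat x(k).$$
This is stable if $s'>(a-1)\Omega$.

*Necessity.* Let $s\le(a-1)\Omega$ and fix any tuning. Evaluate the controller at the plant equilibrium where all past inputs and outputs equal one and $x=-1/(a-1)$. Then $u(0)=\mathcal L(1)$, and (8) gives $p(1)=(1-a)(1-u(0))$. If $u(0)<1$, the monic polynomial $p$ has a real root greater than one. It remains to exclude $u(0)\ge1$.

Put $h(i)=-x(i)$ and $\psi(i)=q_2y(i)+s'(y(i)-u(i-d))$. The dynamics and the stationarity conditions are
$$h(i+1)=ah(i)-y(i),\qquad u(i)=\frac{s'\,y(i+d)}{1+r+s'},\qquad\psi(i-1)=a\psi(i)+qh(i).$$
The first two hold for $0\le i<L$, and the third for $1\le i<L$.

Suppose $u(0)\ge1$. Then $y(d)\ge1+1/s'$, and in particular $d<L$. For $d\le i<L$, the quantity $\psi(i)$ is a fixed positive multiple of $y(i)$. Run the recursions backward from $h(L)=0$. All $y(i)$ and $h(i)$ in this range have the sign of $y(L-1)$. Since $y(d)>0$, we get $h(d+1)\ge0$.

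Next, $\psi(d)=q_2y(d)+(1+r)u(0)\ge q_2+(q_2+s')/s'$. We claim that, for $i=d,\dots,0$,
$$h(i+1)\ge0,\qquad\psi(i)\ge q_2+a^{d-i}\,\frac{q_2+s'}{s'},\qquad y(i)\ge1+\frac{a^{d-i}}{s'}.$$
The case $i=d$ has been shown. If the claim holds at some $i\ge1$, then $h(i)=(h(i+1)+y(i))/a\ge0$, and so $\psi(i-1)\ge a\psi(i)$. The past inputs equal one, so $\psi(i-1)=q_2+(q_2+s')(y(i-1)-1)$. This gives the claim at $i-1$.

Solving the dynamics forward now yields
$$h(d+1)=\frac1{a-1}-\sum_{i=0}^da^{d-i}\big(y(i)-1\big)\le\frac1{a-1}-\frac\Omega{s'}<0,$$
which contradicts $h(d+1)\ge0$. ∎

For example, $a=2$ and $d=1$ give $s^\star=5$. The values $a=1.1$ and $d=20$ give $s^\star\approx25.6$, or about 14 dB. For long delays, each additional step costs approximately $20\log_{10}|a|$ dB.

### B. An Instantaneous Actuator

For a plant of arbitrary order, we obtain an exact value by allowing feedthrough and taking $G=1$, $\ell=0$. Formulas (6) and (7) remain valid, with $\mathcal T=I$ and no $\eta$.

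**Theorem 4.** *Let $G=1$, let $(A,E)$ be controllable, and let all eigenvalues of $A$ have modulus at least one. Then $s^\star=|\det A|-1$.*

*Proof.* Eliminating the input gives $u(i)=\tau y(i)$, where $\tau=\omega/(R+\mu+\omega)$ ranges over $(0,s/(1+s))$. What remains is a linear-quadratic problem for (1), with input $y$, state weight $Q_1$ and input weight $\alpha_0=q_2+(R+\mu)\tau$.

*Necessity.* The first planned output minimizes $\alpha_0y^2+\mathcal V(Ax+Ey)$. The cost-to-go $\mathcal V$ is a nonnegative quadratic form on a subspace, and is $+\infty$ elsewhere. Thus $y(0)=-\varphi Ax$ for a row vector $\varphi$. Choosing $Ax=E$ shows that $0\le\varphi E\le1$. The closed-loop matrix satisfies
$$|\det(A-\tau E\varphi A)|=(1-\tau\varphi E)\,|\det A|>\frac{|\det A|}{1+s}.$$
It is therefore unstable if $1+s\le|\det A|$.

*Sufficiency.* We use the Riccati construction familiar from feedback with sector-bounded gain errors [15]. Let $1+s>|\det A|$. Choose an admissible $\tau$ and $t\in(0,1)$ such that $A_t=A/t$ satisfies $(1-\tau)|\det A_t|\le1$.

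Let $X\succ0$ solve $A_tX^{-1}A_t^\top=X^{-1}+EE^\top$, and put $b=E^\top XE$. Taking determinants and inverses gives
$$1+b=(\det A_t)^2,\qquad t^2X=A^\top\Big(X-\frac{XEE^\top X}{1+b}\Big)A.$$
For $F_0=E^\top XA/b$, the inequality $(1-\tau)^2\le1/(1+b)$ yields
$$(A-\tau EF_0)^\top X(A-\tau EF_0)=A^\top\Big(X-\frac{1-(1-\tau)^2}{b}\,XEE^\top X\Big)A\preceq t^2X.$$
Hence $A-\tau EF_0$ is Schur.

It remains to approximate $F_0$ by an admissible tuning. For $0<\alpha\le1$, set
$$Q_\alpha=X-A^\top\Big(X-\frac{XEE^\top X}{\alpha+b}\Big)A\succeq(1-t^2)X\succ0.$$
Then $X$ solves the Riccati equation with weights $(Q_\alpha,\alpha)$. The optimal gain is $E^\top XA/(\alpha+b)$, which tends to $F_0$ as $\alpha\to0$. Take $Q_1=(\alpha_0/\alpha)Q_\alpha$ with $\alpha$ small. The finite-horizon gain with zero terminal state converges to the Riccati gain as $L\to\infty$, so a long horizon is stabilizing. ∎

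Here $|\det A|$ is the Mahler measure of the plant. The condition $1+s>|\det A|$ resembles the condition $1+\mathrm{SNR}>|\det A|^2$ for state feedback over a noisy channel [16]. The mechanisms differ: our loop contains no channel and no online noise.

## V. Conclusion

This paper showed that a long record does not compensate for a noisy one when ridge-regularized DFMPC must stabilize an exponentially unstable mode through its data-driven subsystem. For a scalar actuator and the pinned long-record controller, the threshold survives every choice of horizon and weights. Under the stated conditions on poles and zeros, its order is set by the actuator gain at the unstable poles. For controllable cascades, an instrumental-variable weight removes it within the same quadratic program.

The lower bounds give no information about plants whose only non-decaying modes lie on the unit circle. The order of the threshold for several actuators, and the effect of colored excitation or online Hankel updates, remain open.
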